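\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vp}{\varphi}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Total Number of Stochastic Dual Oracle Calls\\ in Decentralized Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $m$ strongly convex functions over a network whose nodes observe noisy, possibly biased, gradients of the conjugate functions. For the methods of Gorbunov, Dvinskikh and Gasnikov the noise costs $\tO(m\chi M^2\sigma^2/\e^2)$ oracle calls in total. Here $\chi$ is the condition number of the network, $M$ bounds the gradients, $\sigma^2$ is the variance and $\e$ is the accuracy.

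We find the optimal value of this cost up to an absolute constant. For $L$-smooth functions with condition number $\kappa\ge4$ and $\e\lesssim M^2/L$ it is
\[
\frac{L\sigma^2}{\e}\min\Big\{m,\ \kappa\ln^2\Big(3+\min\Big\{\frac m\kappa,\frac{M^2}{L\e}\Big\}\Big)\Big\},
\]
and for $\mu$-regularized $M$-Lipschitz functions it is $\frac{M^2\sigma^2}{\e^2}\min\{m,\frac{M^2}{\mu\e}\}$. The upper bounds come from a multilevel method and need only finite variance. The lower bounds, including the squared logarithm, hold for all adaptive randomized algorithms under Gaussian noise. We also find the order of the largest admissible bias.

Finally, a variant with at most $O(\ln^2\kappa)$ times more calls needs only $\tO(\sqrt{\kappa\chi})$ communication rounds and has a high-probability version.
\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:sum}
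\min_{x\in\R^n}F(x)=\frac1m\sum_{k=1}^mf_k(x),
\end{equation}
where each $f_k$ is $\mu$-strongly convex and belongs to one node of a connected network. If every node keeps its own copy of $x$, then \eqref{eq:sum} becomes a special case of
\begin{equation}\label{eq:aff}
\min_{Ax=0}f(x).
\end{equation}
In some applications the gradient of $f_k$ is expensive, while the gradient of its conjugate is an expectation that is easy to sample. The standard example is the entropic Wasserstein barycenter \cite{DDGUN}. One then speaks of a \emph{stochastic dual oracle}.

Optimal decentralized methods for an exact dual oracle are due to Scaman et al.\ \cite{SBBLM}; see also \cite{ULGN}. The stochastic case was developed in \cite{DDGUN,DGGDU,DG} and by Gorbunov, Dvinskikh and Gasnikov \cite{GDG}, who allowed bias and proved high-probability bounds; see the survey \cite{survey}. Their methods use a nearly optimal number of communication rounds. It was conjectured that their number of oracle calls is optimal among such methods, and that their admissible bias cannot be improved \cite[Section~7]{GDG}. Zhang, Pananjady and Romberg \cite{ZPR} later obtained the optimal leading noise term for the special functions $f_k(x)=\frac12\|x-a_k\|^2$.

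With stochastic \emph{primal} gradients, the work that each node spends on the noise can be divided by $m$; see \cite{KAK,SY} for recent accelerated methods. A dual oracle behaves differently. The optimality condition is $\sum_k\nabla f_k(x)=0$, and $\nabla f_k$ is the \emph{inverse} of the map sampled by the oracle. Inverting a noisy nonlinear map creates a bias, which averaging over the nodes does not remove. We determine how much the nodes can nevertheless gain from one another.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A multilevel dual method with nearly linear savings in the number of nodes.} Our main result is Theorem~\ref{thm:main}. The expected number of calls that a node spends on the noise falls from $\tO(\chi M^2\sigma^2/\e^2)$ to $O(\frac{L\sigma^2}{\e}\min\{1,\frac\kappa m\Lambda^2\})$, where $\Lambda\le\ln(3+m/\kappa)$. Corollary~\ref{cor:nonsmooth} covers non-smooth functions, and Corollary~\ref{cor:hp} gives a high-probability bound.
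\item \textbf{Matching lower bounds.} Theorems~\ref{thm:lower} and~\ref{thm:lower_ns} show that the noise terms and the admissible bias are optimal up to absolute constants. In particular, the factor $\Lambda^2$ is necessary.
\item \textbf{Better bounds for general affine constraints.} The subroutine of our method applies to \eqref{eq:aff}. It removes $\chi$ from the number of calls and from the admissible bias in the theorems of \cite{GDG} (Corollary~\ref{cor:aff}).
\end{itemize}

Several ingredients are borrowed. Multilevel Monte Carlo goes back to \cite{HS,Giles}, and we use the randomized form of \cite{BG}. The closest work in technique is that of Asi et al.\ \cite{ACJJS}, who debias the minimizer of a strongly convex function and feed the result to an accelerated method. Hu et al.\ \cite{Hu} use multilevel estimators to remove the dependence on the number of lower-level problems in bilevel optimization. We add two things. Control variates in the style of \cite{JZ}, computed by a dual method, keep the number of levels bounded as $\e\to0$ and keep the noise-free cost of order $\sqrt\kappa$. Treating the truncated estimator as an approximate subgradient gives the sharp number of levels and the sharp bias.

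Our lower bound combines the classical use of bump functions (see, e.g., \cite{HS}) with hiding by random vectors in high dimension \cite{NY,WS}. Minimax rates for estimating nested expectations, a related problem, are studied in \cite{Dew}. For coupled compositional problems, Wang and Yang \cite{WY} prove upper and lower bounds that are linear in the number of blocks. In our model the growth is linear only up to $m\approx\kappa$.

\subsection{Outline of the Paper}
Section~\ref{sec:notation} fixes the model and Section~\ref{sec:known} compares the bounds. Section~\ref{sec:aff} treats problem \eqref{eq:aff}. Section~\ref{sec:dec} contains the main method and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:disc} states the limitations. The proofs are in the appendix.

\section{Notation and Definitions}\label{sec:notation}
Norms of vectors are Euclidean. The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line, and $\tO$ hides logarithmic factors. For a $\mu$-strongly convex $f$ we put $\vp(y)=\max_x\{\la y,x\ra-f(x)\}$. This function is $1/\mu$-smooth. If $f$ is also $L$-smooth, then $\vp$ is $1/L$-strongly convex, and we write $\kappa=L/\mu$.

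\begin{definition}[dual oracle]
A $(\delta,\sigma)$-oracle for $f$ answers a query $y$ with $\tx(y,\xi)$, where $\xi$ is drawn independently at each call and, for all $y$,
\[
\|\EE\tx(y,\xi)-\nabla\vp(y)\|\le\delta,\qquad \EE\|\tx(y,\xi)-\EE\tx(y,\xi)\|^2\le\sigma^2.
\]
It is \emph{light-tailed} if $\EE\exp(\|\tx(y,\xi)-\EE\tx(y,\xi)\|^2/\sigma^2)\le\exp(1)$.
\end{definition}
The light-tailed oracle is the one used in \cite{GDG}, where $\delta$ and $\sigma$ are called $\delta_y$ and $\sigma_x$. To treat both cases together, we let $\|Z\|_\star$ mean $(\EE Z^2)^{1/2}$ in general, and the norm $\inf\{s>0:\EE\exp(Z^2/s^2)\le\exp(1)\}$ in the light-tailed case.

\begin{definition}[approximate subgradient]
A vector $g$ is a $\gamma$-subgradient of $F$ at $x$ if $F(z)\ge F(x)+\la g,z-x\ra-\gamma$ for all $z$.
\end{definition}

We denote the solution by $x^*$ and put $F^*=F(x^*)$. For \eqref{eq:aff}, let $\lambda_+$ and $\lambda_-$ be the largest and the smallest positive eigenvalues of $A^\top A$, and let $\chi=\lambda_+/\lambda_-$. For a network, $A^\top A$ is its Laplacian, acting blockwise.

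To view \eqref{eq:sum} as \eqref{eq:aff}, we equip $(\R^n)^m$ with the inner product $\frac1m\sum_k\la x_k,x_k'\ra$ and put $f(x_1,\dots,x_m)=\frac1m\sum_kf_k(x_k)$. This function inherits $\mu$ and $L$ from the $f_k$, and its gradient is $(\nabla f_k(x_k))_k$. One call to a $(\delta,\sigma)$-oracle at every node is one call to a $(\delta,\sigma)$-oracle for $f$. Light tails are preserved, by Jensen's inequality.

In the smooth case $M$ is an upper bound on $\|\nabla f(x^*)\|$. For \eqref{eq:sum} this means $\frac1m\sum_k\|\nabla f_k(x^*)\|^2\le M^2$. We put
\[
\ell=\ln\Big(3+\frac{M^2}{L\e}\Big),\qquad \Lambda=\ln\Big(3+\min\Big\{\frac m\kappa,\frac{M^2}{L\e}\Big\}\Big).
\]
In the non-smooth case $M$ is a Lipschitz constant and $\bar\kappa=M^2/(\mu\e)$. The methods know the parameters of the problem.

\section{Known and New Bounds for the Dual Approach}\label{sec:known}
Table~\ref{tab} lists what Theorem~5.1 and Corollaries~5.8 and~5.14 of \cite{GDG} give for \eqref{eq:sum}, next to our results. Tables~5 and~6 of \cite{GDG} carry an extra factor $m$ in the noise term; we compare with the smaller bound. As in those tables, one constant $M$ stands for all gradient bounds. The bias allowed there is $\tO(\e/(M\sqrt{m\chi}))$. We show that the threshold has order $\sqrt{\e/L}$ in the smooth case and $\e/M$ in the non-smooth case.

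\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|}
\hline
$f_k$ & Result & Rounds & Oracle calls, averaged over the nodes\\
\hline
smooth & \cite{GDG} & $\tO(\sqrt{\kappa\chi})$ & $\tO\big(\sqrt{\kappa\chi}+\chi\frac{M^2\sigma^2}{\e^2}\big)$\\
& Thm.~\ref{thm:main}, $\theta=\kappa^{-1/2}$ & $\tO(\sqrt{\kappa\chi})$ & $O\big(\sqrt\kappa\,\ell+\frac{L\sigma^2}{\e}\min\{1,\frac\kappa m(\Lambda+\ln\kappa)^2\}\big)$\\
& Thm.~\ref{thm:main}, $\theta=1$ & $\tO(\kappa\sqrt{\chi})$ & $O\big(\sqrt\kappa\,\ell+\frac{L\sigma^2}{\e}\min\{1,\frac\kappa m\Lambda^2\}\big)$\\
& Thm.~\ref{thm:lower} & any & $\Omega\big(\frac{L\sigma^2}{\e}\min\{1,\frac\kappa m\Lambda^2\}\big)$\\
\hline
non-smooth & \cite{GDG} & $\tO(\sqrt{\bar\kappa\chi})$ & $\tO\big(\sqrt{\bar\kappa\chi}+\chi\frac{M^2\sigma^2}{\e^2}\big)$\\
& Cor.~\ref{cor:nonsmooth}, $\theta=\bar\kappa^{-1/2}$ & $\tO(\sqrt{\bar\kappa\chi})$ & $O\big(\sqrt{\bar\kappa}+\frac{M^2\sigma^2}{\e^2}\min\{1,\frac{\bar\kappa}m\ln^2(3\bar\kappa)\}\big)$\\
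& Cor.~\ref{cor:nonsmooth}, $\theta=1$ & $\tO(\bar\kappa\sqrt{\chi})$ & $O\big(\sqrt{\bar\kappa}+\frac{M^2\sigma^2}{\e^2}\min\{1,\frac{\bar\kappa}m\}\big)$\\
& Thm.~\ref{thm:lower_ns} & any & $\Omega\big(\frac{M^2\sigma^2}{\e^2}\min\{1,\frac{\bar\kappa}m\}\big)$\\
\hline
\end{tabular}
\caption{Cost of reaching accuracy $\e$ in \eqref{eq:sum}. The new rows are in expectation. High-probability bounds are given in Corollaries~\ref{cor:aff} and~\ref{cor:hp}.}\label{tab}
\end{table}

\section{Affine Constraints: Restarted Dual Method}\label{sec:aff}
Let $f$ be $\mu$-strongly convex and $L$-smooth. Let $P$ be the orthogonal projector onto $V=(\operatorname{Ker}A)^\perp$. The dual of \eqref{eq:aff} is $\min_{y\in V}\vp(y)$, and its solution is $y^*=\nabla f(x^*)$. We measure the errors by
\[
\Delta(x)=f(x)+\vp(y^*)-\la y^*,x\ra\ge0,\qquad G(y)=\sqrt{2L(\vp(y)-\vp(y^*))}\quad(y\in V).
\]
Since $\vp(y^*)=-f(x^*)$, we have $\Delta(x)=f(x)-f(x^*)$ on $\operatorname{Ker}A$. Strong convexity of $\vp$ gives $\|y-y^*\|\le G(y)$.

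Fix a symmetric matrix $B$ with $\frac12P\preceq B\preceq P$. As in \cite{SBBLM}, one can take a Chebyshev polynomial of degree $\lceil\sqrt\chi\rceil$ in $A^\top A$; see Appendix~\ref{app:basic}. Algorithm~\ref{alg:stage} is the Similar Triangles Method \cite{GN} with primal averaging, as used in \cite{GDG}, preconditioned by $B$.

\begin{algorithm}[h]
\caption{{\tt Stage}$(y^0,\nu)$, where $y^0\in V$ and $\nu>0$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE $K=\lceil46\sqrt\kappa\rceil$, \ $r=\max\{1,\lceil L\sigma^2/(K\nu)\rceil\}$, \ $z^0=y^0$, \ $A_0=0$
\FOR{$k=1,\dots,K$}
\STATE $\alpha_k=\mu k/4$, \ $A_k=A_{k-1}+\alpha_k$, \ $\ty^k=(A_{k-1}y^{k-1}+\alpha_kz^{k-1})/A_k$
\STATE Let $g^k$ be the average of $r$ oracle answers at $\ty^k$
\STATE $z^k=z^{k-1}-\alpha_kBg^k$, \ $y^k=(A_{k-1}y^{k-1}+\alpha_kz^k)/A_k$
\ENDFOR
\ENSURE $y=y^K$ and $\tx=A_K^{-1}\sum_k\alpha_kg^k$
\end{algorithmic}
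\end{algorithm}

\begin{lemma}\label{lem:stage}
{\tt Stage}$(y^0,\nu)$ makes at most $K+L\sigma^2/\nu$ calls. With $\bar x=(I-P)\tx$ we have
\[
\max\big\{G(y),\ \sqrt{2L\Delta(\bar x)},\ L\|P\tx\|\big\}\le\tfrac18\|y^0-y^*\|+CL\delta+Z,\qquad\|Z\|_\star\le C\sqrt{L\nu}.
\]
\end{lemma}

Restarts give the following bound.

\begin{theorem}\label{thm:aff}
Let $\delta\le c\sqrt{\e/L}$. With $O(\sqrt\kappa\,\ell+L\sigma^2/\e)$ oracle calls and $O(\sqrt\kappa\,\ell)$ multiplications by $B$ one can find $y$ and $\tx$ such that
\[
\mathcal E=\max\big\{f(\bar x)-f(x^*),\ \|y-y^*\|^2/L,\ L\|P\tx\|^2\big\},\qquad\bar x=(I-P)\tx,
\]
satisfies $\EE\mathcal E\le\e$. For a light-tailed oracle one gets $\mathcal E\le\e$ with probability at least $1-\beta$ after replacing $\sigma^2$ by $\sigma^2\ln(3/\beta)$ in the number of calls.
\end{theorem}
\begin{proof}
Choose $1\le S=O(\ell)$ with $8^{-S}M\le\sqrt{L\e}/3$. Run $S$ stages. The first starts from $0$, each later one starts from the previous dual output, and stage $s$ has the parameter $2^{S-s}\nu$. This takes at most $SK+2L\sigma^2/\nu$ calls. Unrolling Lemma~\ref{lem:stage} gives
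\[
\sqrt{L\mathcal E}\le8^{-S}M+CL\delta+Z',\qquad\|Z'\|_\star\le C\sum_{i\ge0}8^{-i}\sqrt{2^iL\nu}\le C\sqrt{L\nu}.
\]
Take $\nu=c\e$ for the first claim. For the second take $\nu=c\e/\ln(3/\beta)$ and apply Markov's inequality to $\exp((Z'/\|Z'\|_\star)^2)$.
\end{proof}

The next statement uses the accuracy criterion of \cite{GDG}. In it $R_y\le M/\sqrt{\lambda_-}$ is the smallest norm of a Lagrange multiplier for $Ax=0$.

\begin{corollary}\label{cor:aff}
Let $f$ be $\mu$-strongly convex and let the oracle be light-tailed. In each case below one can find $x$ with $f(x)-f(x^*)\le\e$ and $R_y\|Ax\|\le\e$, with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] $f$ is $L$-smooth and $\delta\le c\sqrt{\e/L}$. The cost is $O(\sqrt\kappa\,\ell+\frac{L\sigma^2}{\e}\ln\frac3\beta)$ calls and $O(\sqrt{\kappa\chi}\,\ell+\sqrt\chi\ln\chi)$ multiplications by $A^\top A$.
\item[(b)] $f$ is $M$-Lipschitz on the ball of radius $3\sqrt{\e/\mu}$ around $x^*$, $\bar\kappa\ge1$ and $\delta\le c\e/M$. The cost is $O(\sqrt{\bar\kappa}+\frac{M^2\sigma^2}{\e^2}\ln\frac3\beta)$ calls and $O(\sqrt{\bar\kappa\chi}+\sqrt\chi\ln\chi)$ multiplications by $A^\top A$.
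\end{enumerate}
\end{corollary}

\section{Decentralized Optimization: Multilevel Dual Method}\label{sec:dec}
In Section~\ref{sec:aff} all nodes work to the same precision. We now let most nodes work coarsely, and let a few randomly chosen nodes estimate the bias that this creates.

In one round a node may send a vector to each neighbour. Let $d$ be the diameter of the network. Along a breadth-first spanning tree the nodes can compute and distribute an exact average in $2d$ rounds. Moreover, $d=O(\sqrt\chi\ln m)$; see Appendix~\ref{app:basic}. Since $I-P$ is the averaging operator, Theorem~\ref{thm:aff} can be used with $B=P$.

\subsection{Primal Gradients from Dual Calls}
Let every $f_k$ be $\mu$-strongly convex and $L$-smooth, and fix $x$. The function $z\mapsto f_k(x+z)$ has the conjugate $\vp_k(y)-\la x,y\ra$, whose minimizer is $\nabla f_k(x)$. Subtracting $x$ from the oracle answers of node $k$ gives an oracle for this function. Let ${\tt Stage}_{k,x}$ be the dual output of Algorithm~\ref{alg:stage} for it, with $A=B=I$. This needs no communication.

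Suppose that node $k$ stores a vector $a_k$, its \emph{anchor}, which approximates $\nabla f_k(x^*)$. Given $h>0$, an integer $J\ge1$ and $p\in(0,1]$, define
\[
y_k^0=a_k,\qquad y_k^j={\tt Stage}_{k,x}(y_k^{j-1},4^{-j}h),\quad j=1,\dots,J.
\]
Independently of everything else, node $k$ draws a level $j_k\in\{0,\dots,J\}$ with $\PP\{j_k=j\}=p4^{-j}$ for $j\ge1$. It computes its sequence only up to that level. The estimator is
\begin{equation}\label{eq:est}
g(x)=\frac1m\sum_{k=1}^m\Big(a_k+\sum_{j=1}^J\mathbf 1\{j_k=j\}\frac{4^j}{p}\big(y_k^j-y_k^{j-1}\big)\Big).
\end{equation}

\begin{lemma}\label{lem:est}
Fix $x$ and the anchors, let $L\delta^2\le4^{-J}h$, and put
\[
\cH=\frac1{mL}\sum_k\|a_k-\nabla f_k(x^*)\|^2,\qquad U(x)=h+\cH+F(x)-F^*.
\]
For an absolute constant $C_1\ge1$ the following hold.
\begin{enumerate}
\item[(i)] $\EE g(x)$ is a $\gamma$-subgradient of $F$ at $x$ with $\gamma\le C_14^{-J}U(x)$.
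\item[(ii)] $\EE\|g(x)-\EE g(x)\|^2\le C_1JL\,U(x)/(mp)$.
\item[(iii)] Each node makes at most $C_1p(\sqrt\kappa+JL\sigma^2/h)$ calls in expectation.
\end{enumerate}
\end{lemma}

\subsection{The Method and Its Complexity}
The outer method has a parameter $\theta\in[\kappa^{-1/2},1]$. The value $\theta=1$ gives stochastic gradient descent and $\theta=\kappa^{-1/2}$ gives full acceleration. This trade of speed against accumulation of errors follows the idea of intermediate gradient methods \cite{DGN}.

\begin{algorithm}[h]
\caption{{\tt Epoch}$(w^0,\tau,h)$, where $0<\tau\le h$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE $T=\lceil16\kappa\theta\rceil$, \ $\eta=\frac1{4L\theta}$, \ $J=\lceil\log_4\frac{64C_1h}{\theta\tau}\rceil$, \ $p=\frac{8C_1Jh}{m\theta\tau}$, \ $z^0=w^0$
\FOR{$t=1,\dots,T$}
\STATE $x^t=(1-\theta)w^{t-1}+\theta z^{t-1}$
\STATE Compute $g^t=g(x^t)$ by \eqref{eq:est}, with fresh randomness
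\STATE $z^t=z^{t-1}-\eta g^t$, \ $w^t=(1-\theta)w^{t-1}+\theta z^t$
\ENDFOR
\ENSURE $\bar w=\frac1T\sum_{t=1}^Tw^t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:epoch}
Suppose that $p\le1$, $L\delta^2\le\theta\tau/(256C_1)$, $\EE\cH\le h$ and $\EE F(w^0)-F^*\le2\tau$. Then $\EE F(\bar w)-F^*\le\tau$, and the expected number of calls of each node is at most
\[
C\,\frac{\kappa J}{m}\cdot\frac{\sqrt\kappa\,h+JL\sigma^2}{\tau}.
\]
\end{lemma}

Put $\Lambda_\theta=\Lambda+\ln(1/\theta)$. The complete method is Algorithm~\ref{alg:main}. Its absolute constant $c_0\le1$ is fixed in the proof.

\begin{algorithm}[h]
\caption{Multilevel dual method}\label{alg:main}
\begin{algorithmic}[1]
\STATE If $c_0m\le\kappa\Lambda_\theta^2$, return the common block of $\bar x$ from Theorem~\ref{thm:aff} with accuracy $\e$
\STATE Put $\tau_0=c_0m\e/(\kappa\Lambda_\theta)$ and $H=\min\{\tau_0,M^2/L\}$
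\STATE Obtain $y$ and $\bar x=(w,\dots,w)$ from Theorem~\ref{thm:aff} with accuracy $\tau_0$
\STATE Let the anchors be the blocks of $y$ if $H=\tau_0$, and zero otherwise
\FOR{$i=\lceil\log_2(\tau_0/\e)\rceil-1,\dots,1,0$}
\STATE $w\leftarrow{\tt Epoch}(w,\,2^i\e,\,\max\{H,2^i\e\})$
\ENDFOR
\ENSURE $\hat x=w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[main result]\label{thm:main}
Let $f_1,\dots,f_m$ be $\mu$-strongly convex and $L$-smooth, with $\frac1m\sum_k\|\nabla f_k(x^*)\|^2\le M^2$. Let $\theta\in[\kappa^{-1/2},1]$, and let each node have a $(\delta,\sigma)$-oracle with $\delta\le c\sqrt{\theta\e/L}$. Then Algorithm~\ref{alg:main} gives all nodes the same point $\hat x$ with $\EE F(\hat x)-F^*\le\e$. It uses
\[
O\big(d\sqrt\kappa\,\ell+d\kappa\theta\ln(3+m/\kappa)\big)
\]
rounds, and the expected number of oracle calls of every node is
\begin{equation}\label{eq:main}
O\Big(\sqrt\kappa\,\ell+\frac{L\sigma^2}{\e}\min\Big\{1,\frac\kappa m\Lambda_\theta^2\Big\}\Big).
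\end{equation}
\end{theorem}

For non-smooth functions the logarithms $\ell$ and $\Lambda$ disappear.

\begin{corollary}\label{cor:nonsmooth}
Let each $f_k-\frac\mu2\|\cdot\|^2$ be convex and $M$-Lipschitz. Let $\bar\kappa\ge1$, $\theta\in[\bar\kappa^{-1/2},1]$ and $\delta\le c\sqrt\theta\,\e/M$. Then $\EE F(\hat x)-F^*\le\e$ can be reached in $O(d\bar\kappa\theta\ln(3+m/\bar\kappa))$ rounds, with the expected number of calls of every node equal to
\[
O\Big(\sqrt{\bar\kappa}+\frac{M^2\sigma^2}{\e^2}\min\Big\{1,\frac{\bar\kappa}m\ln^2\frac3\theta\Big\}\Big).
\]
\end{corollary}

\begin{corollary}\label{cor:hp}
In the setting of Theorem~\ref{thm:main}, let $\theta=\kappa^{-1/2}$ and let the oracles be light-tailed. Then $F(\hat x)-F^*\le\e$ can be reached with probability at least $1-\beta$. The number of rounds and the number of calls averaged over the nodes never exceed $O(\ln^3(3/\beta))$ times the bounds of Theorem~\ref{thm:main}.
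\end{corollary}

\section{Lower Bounds}\label{sec:lower}
In this section an algorithm may be randomized and has free communication. After seeing all previous answers it either chooses a node and a query, or stops and outputs $\hat x$. Its \emph{cost} on a class of instances is the supremum of the expected total number of calls.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $\kappa\ge4$, $\sigma>0$ and $M^2\ge CL\e$. There is a dimension $n=O(\min\{m,\kappa\}\ln(m+L\sigma^2/\e))$ with the following property. Suppose that an algorithm achieves $\EE F(\hat x)-F^*\le\e$ for all functions as in Theorem~\ref{thm:main} and all light-tailed $(0,\sigma)$-oracles with additive Gaussian noise. Then its cost is at least
\[
c\,\frac{L\sigma^2}{\e}\min\{m,\kappa\Lambda^2\}.
\]
If a bias $\delta>\sqrt{2\e/L}$ is allowed, no algorithm achieves this accuracy.
\end{theorem}

\begin{theorem}\label{thm:lower_ns}
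Let $\bar\kappa\ge32$, $\sigma>0$ and $n=\min\{m,\lfloor\bar\kappa/32\rfloor\}$. Suppose that an algorithm achieves $\EE F(\hat x)-F^*\le\e$ for all functions as in Corollary~\ref{cor:nonsmooth} and all oracles as in Theorem~\ref{thm:lower}. Then its cost is at least $c\frac{M^2\sigma^2}{\e^2}\min\{m,\bar\kappa\}$. If a bias $\delta\ge8\e/M$ is allowed, no algorithm achieves this accuracy.
\end{theorem}

The instance behind Theorem~\ref{thm:lower} hides one sign in each function at each of $J\asymp\Lambda$ scales. A sign at scale $\rho$ can be read only after about $\sigma^2/\rho^2$ calls to that function. The solution depends on the average sign at every scale. The errors of the $J$ scales add up and so do their costs, which produces the factor $J^2$.

\section{Discussion}\label{sec:disc}
Multiplying the upper bounds with $\theta=1$ by $m$ gives the lower bounds of Section~\ref{sec:lower}, plus a term that does not depend on $\sigma$. In the smooth case this term is $O(m\sqrt\kappa\,\ell)$. Hence the minimax total cost is determined up to an absolute constant whenever the noise term dominates, for instance for all sufficiently small $\e$. The two conjectures on the dual approach in \cite[Section~7]{GDG} are false. Corollary~\ref{cor:aff} already shows this with a deterministic bound on the calls of every node.

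The results have three limitations. First, Theorem~\ref{thm:main} reduces the total work and the expected work of each node. It does not promise a shorter parallel running time, because a node that draws a deep level makes many calls. Second, we do not claim that the noise-free term is optimal for the total work. Third, with $\tO(\sqrt{\kappa\chi})$ rounds the multilevel method tolerates $\kappa^{1/4}$ times less bias, and its noise term may exceed the optimum by a factor $O(\ln^2\kappa)$. This factor is a constant if $m=O(\kappa)$ or $\ln\kappa=O(\Lambda)$.

\subsection{Possible Extensions}
\begin{itemize}
\item We do not know whether the losses in the third limitation are necessary.
\item Theorem~\ref{thm:lower} uses a dimension that grows logarithmically. The answer may be different in a fixed dimension or for functions with Lipschitz Hessians.
\item The dependence on $\beta$ in Corollary~\ref{cor:hp} has not been optimized.
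\end{itemize}

\appendix

\section{Basic Facts and Auxiliary Results}\label{app:basic}
\paragraph{Nonnegative smooth functions.} Let $u\ge0$ be $L$-smooth. A gradient step of length $1/L$ shows that $\|\nabla u\|^2\le2Lu$. Hence $\sqrt{2Lu}$ is $L$-Lipschitz, and
\begin{equation}\label{eq:two}
u(x)\le2u(x')+L\|x-x'\|^2.
\end{equation}
Apply $\|\nabla u\|^2\le2Lu$ to the difference between $F$, or $f_k$, and an affine minorant. For a $\gamma$-subgradient $g$ of $F$ at $x$ this gives
\begin{equation}\label{eq:coco}
\|g-\nabla F(x)\|^2\le2L\gamma,\qquad\frac1m\sum_k\|\nabla f_k(x)-\nabla f_k(x^*)\|^2\le2L(F(x)-F^*).
\end{equation}

\paragraph{Chebyshev polynomials.} If $\chi=1$, take $B=A^\top A/\lambda_+$. Otherwise let $s=\lceil\sqrt\chi\rceil$, let $T_s$ be the Chebyshev polynomial, and take $B=\pi(A^\top A)$ with
\[
\pi(\lambda)=\frac34\left(1-T_s\Big(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\Big)\Big/T_s\Big(\frac{\chi+1}{\chi-1}\Big)\right).
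\]
The denominator is at least $\frac12\big(\frac{\sqrt\chi+1}{\sqrt\chi-1}\big)^s\ge\exp(2)/2>3$. So $\pi(0)=0$ and $\frac12\le\pi\le1$ on $[\lambda_-,\lambda_+]$, as required.

For the $m\times m$ Laplacian, every entry of $(I-B)^i$ is within $2^{-i}$ of $1/m$, and so is positive once $2^i>m$. This matrix is a polynomial of degree at most $i\lceil\sqrt\chi\rceil$ in the Laplacian. Therefore $d=O(\sqrt\chi\ln m)$.

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_K$ be martingale differences in a Euclidean space. Suppose that, conditionally on the past, $\|\xi_k\|$ has $\star$-norm at most a constant $s_k$. Put $s^2=\sum_ks_k^2$. Then $(\sum_k\|\xi_k\|^2)^{1/2}$ and $\max_t\|\sum_{k\le t}\xi_k\|$ have $\star$-norm at most $Cs$.
\end{lemma}
\begin{proof}
For the $L_2$ norm use orthogonality and Doob's inequality. In the light-tailed case the first bound is Jensen's inequality with weights $s_k^2/s^2$. For the second, \cite[Theorem~2.1(ii)]{JN} gives $\PP\{\|\sum_k\xi_k\|\ge\sqrt2(1+\gamma)s\}\le\exp(-\gamma^2/3)$ for all $\gamma\ge0$. So the sum has $L_q$ norm at most $C\sqrt q\,s$ for all $q\ge2$. By Doob's $L_q$ inequality the same holds for the maximum. Expanding the exponential finishes the proof.
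\end{proof}

\section{Missing Proofs from Section~\ref{sec:aff}}
\subsection{Proof of Lemma~\ref{lem:stage}}
The number of calls is $Kr\le K+L\sigma^2/\nu$. Since $A_k=\mu k(k+1)/8$, we have
\[
\frac{\alpha_k^2}{\mu A_k}\le\frac12,\qquad256L\le A_K\le282L,\qquad\sum_k\alpha_k^2\le\frac{2A_K^2}K.
\]
All dual iterates lie in $V$. For $v\in V$ put $|v|^2=\la v,B^\dagger v\ra$, so that $\|v\|\le|v|\le\sqrt2\|v\|$. Let $R_k=|z^k-y^*|$, $x^k=\nabla\vp(\ty^k)$ and $e^k=g^k-x^k$.

The affine function $l_k(y)=\la x^k,y\ra-f(x^k)$ is the tangent to $\vp$ at $\ty^k$. Also $y^k-\ty^k=\frac{\alpha_k}{A_k}(z^k-z^{k-1})$. Smoothness and convexity of $\vp$ give
\[
A_k\vp(y^k)\le A_kl_k(y^k)+\tfrac14\|z^k-z^{k-1}\|^2\le A_{k-1}\vp(y^{k-1})+\alpha_kl_k(z^k)+\tfrac14\|z^k-z^{k-1}\|^2.
\]
Here $l_k(z^k)=\vp(y^*)-\Delta(x^k)+\la g^k-e^k,z^k-y^*\ra$. Since $B^\dagger(z^{k-1}-z^k)=\alpha_kPg^k$ and $z^k-y^*\in V$,
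\[
\alpha_k\la g^k,z^k-y^*\ra=\tfrac12\big(R_{k-1}^2-R_k^2-|z^k-z^{k-1}|^2\big).
\]
By Young's inequality,
\[
-\alpha_k\la e^k,z^k-y^*\ra\le\alpha_k\la e^k,y^*-z^{k-1}\ra+\alpha_k^2\|e^k\|^2+\tfrac14\|z^k-z^{k-1}\|^2.
\]
Summing, we obtain for every $t\le K$
\begin{equation}\label{eq:pot}
A_t(\vp(y^t)-\vp(y^*))+\sum_{k\le t}\alpha_k\Delta(x^k)+\frac{R_t^2}2\le\frac{R_0^2}2+\sum_{k\le t}\alpha_k\la e^k,y^*-z^{k-1}\ra+\sum_{k\le t}\alpha_k^2\|e^k\|^2.
\end{equation}
All three terms on the left are nonnegative.

We normalize by the running maximum, as in \cite{IHC}. Let $\bar R_k=\max_{i\le k}R_i$ and $u^k=(y^*-z^{k-1})/\bar R_{k-1}$, with $0/0=0$. The vector $u^k$ is determined before step $k$, and $\|u^k\|\le1$. Put
\[
\Xi=\max_t\Big|\sum_{k\le t}\alpha_k\la e^k,u^k\ra\Big|+\Big(\sum_k\alpha_k^2\|e^k\|^2\Big)^{1/2}+\Big\|\sum_k\alpha_ke^k\Big\|,\qquad Q=R_0+5\Xi.
\]
Since $\bar R_k$ is nondecreasing, summation by parts bounds the right side of \eqref{eq:pot} by $\frac12R_0^2+2\bar R_K\Xi+\Xi^2$. Thus $\bar R_K^2\le R_0^2+4\bar R_K\Xi+2\Xi^2$, which gives $\bar R_K\le Q$. Substituting this back shows that the right side of \eqref{eq:pot} is at most $Q^2/2$.

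Let $x'=A_K^{-1}\sum_k\alpha_kx^k$. By \eqref{eq:pot} and convexity of $\Delta$, both $G(y)$ and $\sqrt{2L\Delta(x')}$ are at most $Q\sqrt{L/A_K}\le Q/16$. Next, $A_KB\tx=z^0-z^K$, so $\|P\tx\|\le2\|B\tx\|\le4Q/A_K$. Also $\|\tx-x'\|\le\Xi/A_K$, and hence $\|\bar x-x'\|\le5Q/A_K$. The function $\sqrt{2L\Delta}$ is $L$-Lipschitz. So each of the three quantities in the lemma is at most
\[
\Big(\frac1{16}+\frac5{256}\Big)Q\le\frac18\|y^0-y^*\|+\Xi.
\]

Finally, split $e^k$ into its conditional mean, which has norm at most $\delta$, and a martingale difference. By Lemma~\ref{lem:mart} the latter has conditional $\star$-norm at most $C\sigma/\sqrt r$. So $\Xi\le3A_K\delta+Z$, where $Z$ is defined like $\Xi$ from the martingale differences. Using Lemma~\ref{lem:mart} again, $\|Z\|_\star\le CA_K\sigma/\sqrt{Kr}\le C\sqrt{L\nu}$. \qed

\subsection{Proof of Corollary~\ref{cor:aff}}
(a) Apply Theorem~\ref{thm:aff} with accuracy $\e'=\e/8$ and the Chebyshev matrix $B$, and consider the event $\mathcal E\le\e'$. Output $x=(I-B)^s\tx$. Then $x-\bar x=(I-B)^sP\tx$, so $\rho=\|x-\bar x\|\le2^{-s}\sqrt{\e'/L}$. Some $s=O(\ell+\ln\chi)$ ensures $M\sqrt\chi\,\rho\le\e'$. Hence $R_y\|Ax\|\le\e$, and by \eqref{eq:two}
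\[
f(x)-f(x^*)=\Delta(x)+\la y^*,x-\bar x\ra\le2\e'+L\rho^2+M\rho\le\e/2.
\]

(b) We regularize the dual, as in \cite{ULGN}. Put $L=M^2/\e\ge\mu$ and $f_L(x)=\min_z\{f(z)+\frac L2\|z-x\|^2\}$. Its conjugate is $\vp+\|\cdot\|^2/(2L)$. So $f_L$ is $L$-smooth and $\mu/2$-strongly convex, and $\tx(y,\xi)+y/L$ is a $(\delta,\sigma)$-oracle for it. For $g\in\partial f(x)$, the subgradient inequality gives
\begin{equation}\label{eq:moreau}
f_L(x)\le f(x)\le f_L(x)+\|g\|^2/(2L).
\end{equation}
The function $\vp$ has a minimizer $y^*\in V\cap\partial f(x^*)$ over $V$, and $\|y^*\|\le M$. Adding $\|\cdot\|^2/(2L)$ cannot increase the norm of the minimizer, and it increases the minimum by at most $\e/2$. Hence part (a) applies to $f_L$ with $\ell=O(1)$. Moreover, by duality the constrained minimizer $x_L$ of $f_L$ satisfies
\[
f(x^*)-\e/2\le f_L(x_L)\le f_L(x^*)\le f(x^*).
\]
By strong convexity, the output $x$ of part (a) satisfies
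\[
\|x-x^*\|\le\rho+\|\bar x-x_L\|+\|x_L-x^*\|\le\sqrt{\frac\e{8\mu}}+\sqrt{\frac\e{2\mu}}+\sqrt{\frac{2\e}\mu}<3\sqrt{\frac\e\mu}.
\]
So $f$ has a subgradient of norm at most $M$ at $x$. By \eqref{eq:moreau}, $f(x)\le f_L(x)+\e/2\le f_L(x_L)+\e\le f(x^*)+\e$. \qed

\section{Missing Proofs from Section~\ref{sec:dec}}
\subsection{Proof of Lemma~\ref{lem:est}}
In the analysis we may generate all of $y_k^1,\dots,y_k^J$, independently of $j_k$. Put
\[
\Gamma_k(y)=f_k(x)+\vp_k(y)-\la x,y\ra,\qquad G_{k,0}=\|a_k-\nabla f_k(x)\|,\qquad G_{k,j}=\sqrt{2L\Gamma_k(y_k^j)}\quad(j\ge1).
\]
Here $\Gamma_k$ is the dual gap of the local problem, so $\|y_k^j-\nabla f_k(x)\|\le G_{k,j}$. Since $L\delta\le2^{-J}\sqrt{Lh}$, Lemma~\ref{lem:stage} gives
\[
(\EE G_{k,j}^2)^{1/2}\le\tfrac18(\EE G_{k,j-1}^2)^{1/2}+C2^{-j}\sqrt{Lh}.
\]
By induction, $\EE G_{k,j}^2\le C4^{-j}(G_{k,0}^2+Lh)$. By \eqref{eq:coco}, $\frac1m\sum_kG_{k,0}^2\le2L\cH+4L(F(x)-F^*)$. Therefore
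\begin{equation}\label{eq:levels}
\frac1m\sum_k\EE G_{k,j}^2\le C4^{-j}LU(x),\qquad0\le j\le J.
\end{equation}

(i) The expectation of \eqref{eq:est} telescopes to $\frac1m\sum_k\EE y_k^J$. For every $z$, Fenchel's inequality gives
\[
f_k(z)\ge\la y_k^J,z\ra-\vp_k(y_k^J)=f_k(x)+\la y_k^J,z-x\ra-\Gamma_k(y_k^J).
\]
Take expectations, average over $k$, and use \eqref{eq:levels} with $j=J$.

(ii) The nodes are independent, and $\|y_k^j-y_k^{j-1}\|\le G_{k,j}+G_{k,j-1}$. By \eqref{eq:levels} the variance is at most
\[
\frac1{m^2}\sum_k\sum_{j=1}^J\frac{4^j}p\EE\|y_k^j-y_k^{j-1}\|^2\le\frac{CJL}{mp}U(x).
\]

(iii) Reaching level $j$ takes at most $jK+\frac434^jL\sigma^2/h$ calls. Multiply by $p4^{-j}$ and sum over $j$. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}
We have $4^{-J}h\ge\theta\tau/(256C_1)$, so Lemma~\ref{lem:est} applies. The bound on the calls follows from part (iii), because $T\le17\kappa\theta$.

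Let $\bar g^t$ and $v_t$ be the mean and the variance of $g^t$, conditionally on the past and on the anchors. By the choice of $J$ and $p$, the vector $\bar g^t$ is a $\gamma_t$-subgradient at $x^t$, and
\begin{equation}\label{eq:gv}
\gamma_t\le\frac{\theta\tau}{64h}U(x^t),\qquad v_t\le\frac{L\theta\tau}{8h}U(x^t).
\end{equation}
By induction, all iterates have finite second moments.

Put $s^t=z^t-z^{t-1}$, so that $w^t-x^t=\theta s^t$. Smoothness, \eqref{eq:coco} and Young's inequality give
\[
F(w^t)\le F(x^t)+\la\bar g^t,w^t-x^t\ra+\gamma_t+L\theta^2\|s^t\|^2.
\]
Write $w^t-x^t=(1-\theta)(w^{t-1}-x^t)+\theta(x^*-x^t)+\theta(z^t-x^*)$, and apply the $\gamma_t$-subgradient inequality to the first two parts:
\[
F(w^t)\le(1-\theta)F(w^{t-1})+\theta F^*+2\gamma_t+\theta\la\bar g^t,z^t-x^*\ra+L\theta^2\|s^t\|^2.
\]
The update of $z^t$ gives
\[
\la g^t,z^t-x^*\ra=2L\theta\big(\|z^{t-1}-x^*\|^2-\|z^t-x^*\|^2-\|s^t\|^2\big),\qquad\EE\la\bar g^t-g^t,z^t-x^*\ra=\eta\EE v_t.
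\]
With $\phi_t=\EE F(w^t)-F^*$ and $D_t=\EE\|z^t-x^*\|^2$ we obtain
\[
\frac{\phi_t}\theta\le\Big(\frac1\theta-1\Big)\phi_{t-1}+2L\theta(D_{t-1}-D_t)-L\theta\EE\|s^t\|^2+\EE\Big[\frac{2\gamma_t}\theta+\eta v_t\Big].
\]
By \eqref{eq:two}, $\EE U(x^t)\le2h+2\phi_t+L\theta^2\EE\|s^t\|^2$. By \eqref{eq:gv} and $\tau\le h$, the last expectation is therefore at most
\[
\frac\tau{16h}\EE U(x^t)\le\frac\tau8+\frac{\phi_t}8+L\theta\EE\|s^t\|^2.
\]
Sum over $t$, and use $D_0\le2\phi_0/\mu$ and $1/\theta\le\kappa\theta$:
\[
\frac78\sum_{t=1}^T\phi_t\le5\kappa\theta\phi_0+\frac{T\tau}8\le\frac34T\tau.
\]
Convexity of $F$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
If $c_0m\le\kappa\Lambda_\theta^2$, the minimum in \eqref{eq:main} is at least $c_0$, and Theorem~\ref{thm:aff} gives the claim.

Otherwise $\e<\tau_0\le m\e/\kappa$. After line~4 we have $\EE F(w)-F^*\le\tau_0$ and $\EE\cH\le H$. Every epoch has $\e\le\tau\le h\le\tau_0$ and
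\[
\frac h\tau\le\max\Big\{1,\frac H\e\Big\}\le1+\min\Big\{\frac m\kappa,\frac{M^2}{L\e}\Big\}.
\]
So $J\le C_2\Lambda_\theta$ for an absolute constant $C_2\ge1$ that does not depend on $c_0$. Choose $c_0=1/(8C_1C_2)$. Then
\[
p\le\frac{8C_1C_2\Lambda_\theta\tau_0}{m\theta\e}=\frac1{\kappa\theta}\le1.
\]
The first epoch has $2\tau\ge\tau_0$, and $\tau$ is halved from one epoch to the next. So Lemma~\ref{lem:epoch} applies to all epochs in turn, and $\EE F(\hat x)-F^*\le\e$.

Line~3 costs each node $O(\sqrt\kappa\,\ell+\frac{\kappa\Lambda_\theta}m\frac{L\sigma^2}\e)$ calls. The sum of $1/\tau$ over the epochs is at most $2/\e$. So the epochs cost each node, in expectation, at most
\[
C\frac{\kappa\Lambda_\theta}m\cdot\frac{\sqrt\kappa\,\tau_0+\Lambda_\theta L\sigma^2}\e\le C\sqrt\kappa+C\frac{\kappa\Lambda_\theta^2}m\frac{L\sigma^2}\e.
\]
This proves \eqref{eq:main}. Line~3 computes $O(\sqrt\kappa\,\ell)$ averages. Each of the $O(\ln(3+m/\kappa))$ epochs computes $O(\kappa\theta)$ averages. \qed

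\subsection{Proof of Corollary~\ref{cor:nonsmooth}}
We have $\|x^*\|\le M/\mu$. So the subgradients of $f_k$ at $x$ have norm at most $2M+\mu\|x-x^*\|$. Smooth each $f_k$ as in the proof of Corollary~\ref{cor:aff}(b), now with $L=16M^2/\e\ge16\mu$, and let $F_L$ be the average of the smoothed functions. By \eqref{eq:moreau} and strong convexity,
\[
F(x)\le F_L(x)+\frac{4M^2}L+\frac{\mu^2}L\|x-x^*\|^2\le F_L(x)+\frac\e4+\frac18(F(x)-F^*).
\]
Since $\min F_L\le F^*$, it suffices to minimize $F_L$ to expected accuracy $\e/2$. The original problem has a dual solution of norm at most $2M$ in $(\R^n)^m$. As before, so does the smoothed one. Apply Theorem~\ref{thm:main} with $\kappa=16\bar\kappa+1$ and $\ell,\Lambda=O(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:hp}}
It suffices to reach accuracy $C\e$ and then rescale $\e$. If $c_0m\le\kappa\Lambda_\theta^2$, use Theorem~\ref{thm:aff}. So assume the opposite, and write $E(x)=F(x)-F^*$.

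The number of calls is determined by the levels, which can be drawn in advance. We cancel a run or a comparison, and let it return $0$, if its total number of calls would exceed $20$ times the bound on its expectation. This happens with probability at most $1/20$.

\emph{Comparing two points.} Let $\|x-x'\|\le24\sqrt{\e/\mu}$. Compute fresh anchors and take $h,J,p$ from the last epoch, where $\tau=\e$. Put $N=\lceil\sqrt\kappa\rceil$, $s=(x-x')/N$ and $x_i=x'+is$. Using independent copies of \eqref{eq:est}, form
\[
\widehat D(x,x')=\sum_{i=0}^{N-1}\la g(x_i),s\ra.
\]
Its expected cost is within the bound for one run of Algorithm~\ref{alg:main}.

With probability at least $0.95$ we have $\cH\le20h$. Condition on such anchors. By convexity, $\frac\e hU(x_i)\le Y:=21\e+E(x)+E(x')$. By \eqref{eq:gv}, $\bar g_i=\EE g(x_i)$ is a $\gamma$-subgradient with $\gamma=\theta Y/64$, and $g(x_i)$ has variance at most $L\theta Y/8$. In particular,
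\[
\la\bar g_i,s\ra-\gamma\le F(x_{i+1})-F(x_i)\le\la\bar g_{i+1},s\ra+\gamma.
\]
Also $N\theta\le2$, $\|s\|\le24\sqrt{\e/L}$ and, by \eqref{eq:coco}, $\|\bar g_i\|\le C\sqrt{LY}$. Summing over $i$ shows that $\widehat D$, as an estimator of $F(x)-F(x')$, has bias at most
\[
N\gamma+|\la\bar g_N-\bar g_0,s\ra|\le Y/32+C\sqrt{\e Y}.
\]
Its variance is at most $C\e Y$. By Chebyshev's and Young's inequalities, with overall probability at least $0.85$,
\begin{equation}\label{eq:cmp}
|\widehat D(x,x')-E(x)+E(x')|\le\tfrac13(E(x)+E(x'))+C\e.
\end{equation}
From now on $\widehat D$ is the median of $R=\lceil C\ln(3/\beta)\rceil$ independent repetitions. It violates \eqref{eq:cmp} with probability at most $\exp(-cR)$.

\emph{Selection.} Run Algorithm~\ref{alg:main} independently $R$ times. Call an output good if $E\le8\e$. With probability at least $1-\exp(-cR)$, more than half of the outputs are good. Good outputs lie within $4\sqrt{\e/\mu}$ of $x^*$. Following \cite{NY}, keep the outputs that are within $8\sqrt{\e/\mu}$ of more than half of all outputs. All good outputs are kept, and all kept outputs lie within $12\sqrt{\e/\mu}$ of $x^*$.

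Compare all pairs of kept points, and return a kept point $\hat x$ that minimizes $\max_{x'}\widehat D(\hat x,x')$. Suppose that \eqref{eq:cmp} holds for all pairs, and let $x^\circ$ be good. Then $\max_{x'}\widehat D(x^\circ,x')\le C\e$. Hence $\widehat D(\hat x,x^\circ)\le C\e$, and \eqref{eq:cmp} gives $E(\hat x)\le C\e$. The failure probability is at most $(1+R^2)\exp(-cR)\le\beta$. We used $R$ runs and at most $R^3$ single comparisons. \qed

\section{Missing Proofs from Section~\ref{sec:lower}}
\subsection{Proof of Theorem~\ref{thm:lower}}
For the claim about bias, let all nodes hold $\frac L2\|x-a\|^2$, where $a$ is one of two opposite vectors of length $\delta$. The answer $y/L$ is admissible in both cases. The average of the two errors is then at least $L\delta^2/2>\e$.

For the main claim we construct a random instance. Let $\cN$ be the expected total number of calls on it. We may assume that $\cN<\infty$.

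\paragraph{Step 1: the instance.} Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $x=(t,v)\in\R\times\R^D$ put $\psi(x)=\gamma_0t\phi(\|x\|)$. The absolute constant $\gamma_0\in(0,1]$ is chosen so that $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le1/2$ for every $D$. We choose $D\ge1$ in Step~4. Let $C_0=2500/\gamma_0^2$, assume $M^2\ge480C_0L\e$, and put
\[
q=\min\{\lfloor m/2\rfloor,\lfloor\kappa\rfloor\},\qquad m'=\Big\lfloor\frac m{2q}\Big\rfloor,\qquad J=\max\Big\{1,\Big\lfloor\log_8\min\Big\{\frac{m'}6,\frac{M^2}{60C_0L\e}\Big\}\Big\rfloor\Big\},
\]
\[
u^2=\frac{C_0\e}{JL},\qquad\rho_j=2^{J-j}Ju,\qquad b_j=\frac u{\rho_j}\le1,\qquad j=1,\dots,J.
\]
Since $m'\ge m/(4q)\ge m/(4\kappa)$, we have $J\ge c\Lambda$. Hence $qJ^2\ge c\min\{m,\kappa\Lambda^2\}$.

The variable consists of $q$ blocks $x_g=(t_g,v_g)\in\R^{1+D}$. Form $q$ groups, each consisting of $m'$ pairs of nodes. Any remaining nodes hold $\frac\mu2\|x\|^2$. Draw the following objects.
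\begin{itemize}
\item Independent uniform signs $s_{gj}$, one for each group $g$ and level $j$.
\item Given these, independent signs $\zeta_{ij}$ with mean $b_js_{gj}$, one for each pair $i$ of group $g$ and each level $j$.
\item Independently, vectors $a_{ij}$ uniform in the centered ball of radius $12\rho_j$ in $\R^D$.
\end{itemize}
Put $a_i=\sum_ja_{ij}$ and $\omega_i(x)=\sum_j\zeta_{ij}\rho_j^2\psi(x/\rho_j)$. The two nodes of pair $i$ in group $g$ hold
\[
f_i^\pm(x)=\frac L2\Big(\frac12\|x_g\|^2+\omega_i(x_g)\mp\la a_i,v_g\ra\Big)+\frac\mu2\sum_{g'\ne g}\|x_{g'}\|^2.
\]
Their oracles add centered Gaussian noise with covariance $\frac{\sigma^2}{4(D+1)}I$ to block $g$. All other answers are exact. This noise is light-tailed, since $(1-\frac1{2(D+1)})^{-(D+1)/2}\le\sqrt2$.

The Hessian of the $j$-th term of $\omega_i$ vanishes outside the annulus $\rho_j<\|x\|<2\rho_j$. These annuli are disjoint, so $\|\nabla^2\omega_i\|\le1/2$. As $\kappa\ge4$, all functions are $\mu$-strongly convex and $L$-smooth.

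The function $F$ is convex and even in each $v_g$. So replacing all $v_g$ by zero does not increase it. At $v=0$ it equals $\sum_gF_g(t_g)$, where
\[
F_g(t)=\frac{\lambda+\mu'}2t^2+\frac\lambda{m'}\sum_{i\in g}\omega_i(t,0),\qquad\lambda=\frac{m'L}m\ge\frac L{4q},\qquad0\le\mu'\le\mu\le4\lambda.
\]
Since $\|\nabla\omega_i\|\le2\rho_1$, the minimizer $t_g^*$ of $F_g$ satisfies $|t_g^*|\le2\rho_1$. Also $\|a_i\|\le24\rho_1$. So every local gradient at $x^*$ has norm at most $14L\rho_1+2\mu\sqrt q\rho_1\le15L\rho_1$. Finally, $(15L\rho_1)^2\le60\cdot8^JC_0L\e\le M^2$. Thus every realization belongs to the class.

\paragraph{Step 2: an accurate output estimates sums of signs.} Put
\[
T_g=\frac1{m'}\sum_{i\in g}\sum_j\zeta_{ij}\rho_j,\qquad S_g=u\sum_js_{gj}.
\]
Then $\EE[T_g\mid s]=S_g$, and
\[
\EE(T_g-S_g)^2=\frac1{m'}\sum_j\rho_j^2(1-b_j^2)\le\frac{Ju^2}{16}.
\]
Indeed, for $J=1$ we have $b_1=1$. For $J\ge2$ we have $\sum_j\rho_j^2\le8^JJu^2/3$ and $m'\ge6\cdot8^J$.

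Let $\Pi$ be the projection onto $[-\rho_J,\rho_J]$. On this interval $F_g(t)=\frac{\lambda+\mu'}2t^2+\lambda\gamma_0T_gt$. Computing the minimizer of $F_g$ over the interval in two ways gives
\[
\Pi t_g^*=\Pi(-\gamma_1T_g),\qquad\gamma_1=\frac{\gamma_0\lambda}{\lambda+\mu'}\in[\gamma_0/5,1].
\]
The point $-\gamma_1S_g$ lies in the interval, because $|S_g|\le Ju=\rho_J$. Let $\hat t_g$ be the $t_g$-coordinate of the output. As $\Pi$ is $1$-Lipschitz, $|\Pi\hat t_g+\gamma_1S_g|\le|\hat t_g-t_g^*|+\gamma_1|T_g-S_g|$. Since $F_g$ is $\lambda/2$-strongly convex,
\begin{equation}\label{eq:err}
\e\ge\EE[F(\hat x)-F^*]\ge\frac L{16q}\sum_g\Big(\frac12\EE(\Pi\hat t_g+\gamma_1S_g)^2-\frac{\gamma_1^2Ju^2}{16}\Big).
\end{equation}

\paragraph{Step 3: many signs must be read.} The functions $f_i^\pm$ differ by the reflection $v_g\to-v_g$, which preserves the noise law. So a call to $f_i^-$ can be simulated by a call to $f_i^+$. The other blocks and the remaining nodes carry no information. After rescaling the query by $2/L$, we may therefore assume that a call consists of a pair $i$ and a vector $y=(y_t,y_v)\in\R^{1+D}$. Up to noise, it returns the unique solution $x$ of
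\begin{equation}\label{eq:answer}
x+\nabla\omega_i(x)=y+(0,a_i).
\end{equation}
This solution is a $2$-Lipschitz function of the right side.

Let $x^{(j)}$ solve \eqref{eq:answer} with only the first $j$ terms of $\omega_i$. The oracle can work as follows. For $j=1,\dots,J$, if $\|x^{(j-1)}\|\ge2\rho_j$, it stops and returns $x^{(j-1)}$. Otherwise it \emph{reads} $\zeta_{ij}$ and computes $x^{(j)}$. If it never stops early, it returns $x^{(J)}$. This is correct, because the terms with index at least $j$ have zero gradient at points of norm at least $2\rho_j$.

For the same reason, $\|x\|\ge2\rho_j$ implies $x=x^{(j-1)}$. So $\zeta_{ij}$ is read only if $\|x\|<2\rho_j$. Since $\nabla_v\omega_i(0)=0$ and $\|\nabla^2\omega_i\|\le1/2$, the $v$-part of \eqref{eq:answer} shows that
\begin{equation}\label{eq:hit}
\text{a call that reads }\zeta_{ij}\text{ satisfies }\|y_v+a_i\|\le3\rho_j.
\end{equation}

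Condition on the algorithm's random seed, on all noise variables and on all $a_{ij}$. These are independent of the signs. The run is now a deterministic adaptive procedure that reads some of the $\zeta_{ij}$, and the output is a function of the values read. The likelihood of these values is $\prod(1+b_j\zeta_{ij}s_{gj})/2$, where the product is over the distinct signs read. So the $s_{gj}$ remain independent under the posterior.

The posterior mean $\pi$ of $s_{gj}$ is a martingale that starts at $0$. It changes only when a new sign $\zeta=\zeta_{ij}$ with $i\in g$ is read. It then moves to $(\pi+b_j\zeta)/(1+b_j\zeta\pi)$, and the value $\zeta$ has probability $(1+b_j\zeta\pi)/2$. The conditional variance of this move is
\[
\frac{b_j^2(1-\pi^2)^2}{1-b_j^2\pi^2}\le b_j^2,
\]
and it is zero if $|\pi|=1$. Let $\pi_{gj}$ be the final value, and let $X=\sum b_j^2$, summed over all $(i,j)$ for which $\zeta_{ij}$ is ever read. Then $\sum_{g,j}\EE\pi_{gj}^2\le\EE X$. By posterior independence,
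\[
\sum_g\EE(\Pi\hat t_g+\gamma_1S_g)^2\ge\gamma_1^2u^2\sum_{g,j}(1-\EE\pi_{gj}^2)\ge\gamma_1^2u^2(qJ-\EE X).
\]
If $\EE X\le qJ/2$, then \eqref{eq:err} gives $\e\ge\frac L{16}\cdot\frac{\gamma_0^2}{25}\cdot\frac3{16}Ju^2=\frac{75}{64}\e$, which is impossible. Hence
\begin{equation}\label{eq:X}
\EE X>qJ/2.
\end{equation}

\paragraph{Step 4: reading a sign is expensive.} Put $n_j=\lfloor\sigma^2/(10^4\rho_j^2)\rfloor\le L\sigma^2/\e$. Fix $i$, $j$ and the whole instance except $a=a_{ij}$. Let $\PP_a$ be the law of the run, stopped after the $n_j$-th call to pair $i$. Let $\mathcal A_a$ be the event that one of these calls satisfies the inequality in \eqref{eq:hit}, with $a_i=a+\sum_{j'\ne j}a_{ij'}$.

Under $\PP_0$ the queries do not depend on $a$. The vector $a$ is uniform in a ball of radius $12\rho_j$. So a comparison of volumes gives $\EE_a\PP_0(\mathcal A_a)\le n_j4^{-D}$.

For the same query to pair $i$, the mean answers under $\PP_a$ and $\PP_0$ differ by at most $24\rho_j$. The conditional laws of all other answers agree. For Gaussians with covariance $s^2I$ whose means are at distance $r$, the likelihood ratio has second moment $\exp(r^2/s^2)$. Conditioning call by call, we get
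\[
\int\Big(\frac{d\PP_a}{d\PP_0}\Big)^2d\PP_0\le\exp\Big(n_j\frac{(24\rho_j)^2\cdot4(D+1)}{\sigma^2}\Big)\le\exp(D/2).
\]
By the Cauchy--Schwarz and Jensen inequalities,
\[
\EE_a\PP_a(\mathcal A_a)\le\big(n_j4^{-D}\exp(D/2)\big)^{1/2}\le\sqrt{L\sigma^2/\e}\,\exp(-0.4D).
\]
There are at most $m^2$ choices of $(i,j)$. So for some $D=O(\ln(m+L\sigma^2/\e))$ the following holds with probability at least $1-1/(4m)$: no $\zeta_{ij}$ is read during the first $n_j$ calls to pair $i$.

Consider this event. Let $N_i$ be the number of calls to pair $i$, and let $j$ be the deepest level read there, if any. Then $N_i>\sigma^2/(10^4\rho_j^2)$. So pair $i$ contributes at most $\frac43u^2/\rho_j^2\le2\cdot10^4u^2N_i/\sigma^2$ to $X$. Outside the event we have $X\le mJ$. Therefore
\[
\EE X\le2\cdot10^4\,\frac{u^2\cN}{\sigma^2}+\frac J4.
\]
Together with \eqref{eq:X} this yields
\[
\cN\ge\frac{qJ\sigma^2}{8\cdot10^4u^2}=\frac{qJ^2L\sigma^2}{8\cdot10^4C_0\e}\ge c\,\frac{L\sigma^2}\e\min\{m,\kappa\Lambda^2\}.
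\]
The cost of the algorithm is at least $\cN$. \qed

\subsection{Proof of Theorem~\ref{thm:lower_ns}}
We use Assouad's method. Put $r=8\e/M$ and draw $a$ uniformly from $\{-r,r\}^n$. Form $n$ groups of $\lfloor m/n\rfloor$ nodes. The nodes of group $g$ hold $\frac\mu2\|x\|^2+M|x_g-a_g|$, and any remaining nodes hold $\frac\mu2\|x\|^2$. Each group has weight at least $1/(2n)$ in $F$, and $\mu r\le M/(4n)$. Hence
\[
F(x)-F(a)\ge\frac M{4n}\|x-a\|_1.
\]
For a node of group $g$, coordinate $g$ of the exact answer is the projection of $a_g$ onto $[(y_g-M)/\mu,(y_g+M)/\mu]$. It is $1$-Lipschitz in $a_g$. The other coordinates do not depend on $a$. The oracle adds centered Gaussian noise of variance $\sigma^2/4$ to coordinate $g$.

Let $\Theta_{a,g}$ be the total variation distance between the laws of the run for $a$ and for $a$ with coordinate $g$ flipped. Let $\Theta$ be its average over $a$ and $g$. For these two instances, the expected errors in coordinate $g$ sum to at least $2r(1-\Theta_{a,g})$. So the average value of $\EE F(\hat x)-F^*$ is at least $\frac{Mr}4(1-\Theta)=2\e(1-\Theta)$. This forces $\Theta\ge1/2$.

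Let $N_g$ be the number of calls to group $g$. Each of them adds at most $8r^2/\sigma^2$ to the Kullback--Leibler divergence. The chain rule and Pinsker's inequality give $\Theta_{a,g}^2\le4r^2\EE[N_g\mid a]/\sigma^2$. Averaging, we get $\frac14\le4r^2\cN/(n\sigma^2)$, where $\cN$ is the expected total number of calls. Thus $\cN\ge nM^2\sigma^2/(1024\e^2)$.

If $\delta\ge r$, the exact answers for $a=0$ are admissible for every $a$. Then $\Theta=0$, and the average error is at least $2\e$. \qed

\end{document}
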